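\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\hi}{\mathcal{H}}
\newcommand{\la}{\lambda}
\newcommand{\be}{\beta}
\newcommand{\ep}{\varepsilon}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sJ}{\mathsf{J}}

\begin{document}

\title{Forward-backward-forward method for bilevel equilibrium problems:\\ convergence without averaging and the sharp growth of the penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
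\maketitle

\begin{abstract}
We prove weak convergence of the iterates of the forward-backward-forward (FBF) algorithm for bilevel equilibrium problems in which both levels are merely monotone. Under a summability condition of Fitzpatrick type, convergence to a solution holds for all finite-dimensional problems exactly when the step sizes are not square summable. In a Hilbert space the penalty parameter may grow like $\sqrt n$, provided that the upper bifunction satisfies a Lipschitz bound on bounded sets. A bilinear saddle point problem shows that this order is best possible, so the thresholds in finite and infinite dimensions differ. For slower penalties, all weak cluster points of a bounded run are solutions, with no geometric condition. Weak convergence is also obtained for the FBF dynamical system.
\end{abstract}

\section{Introduction}\label{sec1}

Throughout the paper, $\hi$ is a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $K\subset\hi$ is non-empty, closed and convex. Given a bifunction $f:K\times K\to\R$, the equilibrium problem \cite{BO} asks for a point of
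\[
S_f:=\{x\in K: f(x,y)\ge0,\ \forall y\in K\}.
\]
Convex programs, variational inequalities and saddle point problems can all be written in this way. When $S_f$ has several elements, a second bifunction $g$ can be used to choose among them. This gives the bilevel equilibrium problem (BEP), which goes back to Chadli et al. \cite{CCR}:
\begin{equation}\label{bep}
\text{find } x\in S_f \text{ such that } g(x,y)\ge0,\ \forall y\in S_f .
\end{equation}
We write $S$ for its solution set. We treat the case $f(x,y)=\langle Bx,y-x\rangle$, where $B:\hi\to\hi$ is monotone and $L$-Lipschitz.

Moudafi \cite{Mou} proved weak convergence of a proximal method for the BEP under an assumption on $\|x_{n+1}-x_n\|$ that cannot be checked in advance. Chbani and Riahi \cite{CR} and Balhag et al. \cite{BMT} replaced it by a geometric condition in the spirit of Attouch and Czarnecki \cite{AC}. Mittal, Gautam and Vetrivel \cite{MGV} treated $B$ explicitly by means of Tseng's splitting \cite{Tseng}, with step sizes $\la_n$ and penalty parameters $\be_n$ (Algorithm \ref{alg} below). Their main theorem asserts that the iterates converge weakly to a point of $S$ if
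\begin{equation}\label{fitz}
\sum_{n}\la_n\be_n\Big[\mathcal F_f\Big(u,\frac{2p}{\be_n}\Big)-\sigma_{S_f}\Big(\frac{2p}{\be_n}\Big)\Big]<\infty,\quad\forall u\in S_f,\ p\in N_{S_f}(u),
\end{equation}
where $\mathcal F_f$ is the Fitzpatrick transform of $f$, and if
\begin{equation}\label{old}
0<\limsup_{n\to\infty}\la_n\be_n<1/L,\qquad \liminf_{n\to\infty}\la_n>0,\qquad \be_n\to\infty .
\end{equation}
The last two requirements force $\la_n\be_n\to\infty$, so no parameters satisfy \eqref{old}. The steps have to vanish, and then the relation $x_{n+1}-x_n\to0$, on which their proof rests, no longer identifies the limit.

For vanishing steps and a merely monotone upper level, the results known to us concern averages. Bo\c t and Csetnek \cite{BC} proved weak ergodic convergence of the same iteration for $\{\la_n\}\in\ell^2\setminus\ell^1$, and convergence of the iterates when the upper level is strongly monotone. Averages are also the output of the methods of Samadi and Yousefian \cite{SY}, Cortild et al. \cite{CMS} and Dvurechensky et al. \cite{DMSS}. Bo\c t et al. \cite{BCH} obtained weak convergence of extragradient iterates when the upper level is a convex minimization problem. For a general monotone upper level, the recent paper \cite{BCCH} gives last-iterate rates for the lower-level residual, while convergence to a solution is again proved for weighted averages.

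Our aim is to find the parameters for which the FBF iterates themselves converge. To describe the results, let $\la_n\be_n=\gamma\in(0,1/L)$ and $\be_n\to\infty$, and suppose that $g(x,y)\le M\|x-y\|$ on bounded sets. The convergence theorems also cover variable $\la_n\be_n$ and, for slower penalties, bifunctions without this bound.
\begin{enumerate}
\item[(1)] Under \eqref{fitz}, or only its consequence \eqref{geo} below, the iterates converge weakly to a solution if $\be_{n+1}^2-\be_n^2=O(1)$. In finite dimensions $\sum\la_n^2=\infty$ is enough (Theorem \ref{main}). The latter condition is necessary already in the plane.
\item[(2)] If $\be_{n+1}^2-\be_n^2\to0$, every weak cluster point of a bounded run is a solution, with no geometric condition (Theorem \ref{nogeo}).
\item[(3)] The order $\sqrt n$ in (1) is sharp. For every concave sequence with $\be_n/\sqrt n\to\infty$ and $\sum\be_n/n^2<\infty$, convergence fails for some linear problem in $\ell^2$ that satisfies \eqref{geo} (Theorem \ref{sharp}). Thus $\be_n=\sqrt{n\log(n+1)}$ is admissible in every $\R^d$ but not in $\ell^2$.
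\end{enumerate}

The continuous form of Tseng's method is due to Banert and Bo\c t \cite{BB}, and its bilevel version was introduced in \cite{MGV}. The hypotheses of the convergence theorem given there conflict in the same way as \eqref{old}. We prove the Hilbert space statement of (1) for this system as well (Theorem \ref{cts}).

Several classical ideas enter the proofs. The condition $\sum\la_n^2=\infty$ and the monotonicity of the residual of the proximal point algorithm, for a fixed operator, are due to Br\'ezis and Lions \cite{BL}. Solodov and Svaiter \cite{SS} observed that Tseng's step is a proximal step with a relative error. We compare the iterates with restarted proximal sequences, as is done in the theory of almost-orbits (see \cite{PS}), and we choose the restarting index by an argument of the kind used in \cite{AIS}. The counterexample adapts the mechanism of the adiabatic theorem of quantum mechanics \cite{Kato50}.

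Section \ref{sec2} fixes the assumptions and proves two lemmas on the penalized operators. The algorithm is analyzed in Section \ref{sec3} and the dynamical system in Section \ref{sec4}. Section \ref{sec5} turns to bilinear saddle point problems and contains the counterexample.

\section{Preliminaries}\label{sec2}

\begin{definition}\label{def}
A bifunction $g:K\times K\to\R$ is called
\begin{enumerate}
\item[(i)] monotone if $g(x,y)+g(y,x)\le0$ for all $x,y\in K$;
\item[(ii)] upper hemicontinuous if $\limsup_{t\downarrow0}g(tz+(1-t)x,y)\le g(x,y)$ for all $x,y,z\in K$;
\item[(iii)] an equilibrium bifunction if $g(x,x)=0$ and $g(x,\cdot)$ is convex and lower semicontinuous for all $x\in K$;
\item[(iv)] calm on bounded sets if for every bounded $C\subset K$ there is $M$ with $g(x,y)\le M\|x-y\|$ for all $x,y\in C$.
\end{enumerate}
\end{definition}

We always assume that $g$ satisfies (i)--(iii), that $f(x,y)=\langle Bx,y-x\rangle$ with $B:\hi\to\hi$ monotone and $L$-Lipschitz, and that $S\ne\emptyset$. Property (iv) is optional. It holds for $g(x,y)=\langle Ax,y-x\rangle+\varphi(y)-\varphi(x)$ if $A$ is bounded and $\varphi$ is Lipschitz on bounded subsets of $K$. To treat both situations together we fix
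\[
\vartheta\in\{0,1\},\quad\text{where $\vartheta=1$ is allowed only if $g$ is calm on bounded sets.}
\]

For $x\in K$ let $A^gx=\{w\in\hi: g(x,y)\ge\langle w,y-x\rangle,\ \forall y\in K\}$, and let $A^gx=\emptyset$ for $x\notin K$. We use three known facts.

\begin{lemma}[\cite{BO}]\label{minty}
Let $h$ be a bifunction satisfying {\rm(i)--(iii)} on a closed convex set $C$, and let $x\in C$. Then $h(x,y)\ge0$ for all $y\in C$ if and only if $h(y,x)\le0$ for all $y\in C$. In particular, $S_f$ is closed and convex.
\end{lemma}

\begin{lemma}[{\cite[Theorem 4.2]{TTT}}]\label{maxmon}
If $g$ satisfies {\rm(i)--(iii)}, then $A^g$ is maximally monotone. The resolvent of $g$ is $J^g_\la=(I+\la A^g)^{-1}$, $\la>0$, and it is a nonexpansive map from $\hi$ to $K$.
\end{lemma}

\begin{lemma}[\cite{Opial}, {\cite[Lemma 5.3]{AAS}}]\label{opial}
If $\lim_n\|x_n-u\|$ exists for every $u\in S$ and all weak sequential cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$. The same is true for a curve $x(t)$ as $t\to\infty$.
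\end{lemma}

For $\be>0$ put $T_\be=A^g+\be B=A^{g+\be f}$. This operator is maximally monotone by Lemma \ref{maxmon}, and $w\in T_\be z$ means that $z\in K$ and
\begin{equation}\label{T}
g(z,y)+\be f(z,y)\ge\langle w,y-z\rangle,\quad\forall y\in K .
\end{equation}
We measure progress by the residual
\[
R_\be(x):=\inf\{\|x-z\|+\|w\|: z\in K,\ w\in T_\be z\}.
\]

\begin{lemma}\label{cluster}
If $\be_k\to\infty$, $x_k\rightharpoonup\bar x$ and $R_{\be_k}(x_k)\to0$, then $\bar x\in S$.
\end{lemma}
\begin{proof}
There are $w_k\in T_{\be_k}z_k$ with $w_k\to0$ and $z_k\rightharpoonup\bar x$, so $\bar x\in K$. For $y\in K$, \eqref{T} and monotonicity give
\begin{equation}\label{dual}
g(y,z_k)+\be_kf(y,z_k)\le\langle w_k,z_k-y\rangle\to0 .
\end{equation}
By weak lower semicontinuity, $\liminf_k g(y,z_k)\ge g(y,\bar x)$. Dividing \eqref{dual} by $\be_k$, we get $f(y,\bar x)\le0$, and hence $\bar x\in S_f$ by Lemma \ref{minty}. If $y\in S_f$, then $f(y,z_k)\ge0$, and \eqref{dual} yields $g(y,\bar x)\le0$. Lemma \ref{minty}, applied on $S_f$, shows that $\bar x\in S$.
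\end{proof}

The next lemma bounds the growth of the residual in a proximal step when the penalty changes.

\begin{lemma}\label{res}
For every bounded $C\subset K$ there is $M>0$ with the following property. Let $z,z'\in C$, $w\in T_\be z$, $w'\in T_{\be'}z'$ and $z-z'=hw'$ with $h>0$. Put $\delta=|\be'-\be|/\be^\vartheta$. Then
\begin{align}
\|w'\|^2+\|w'-w\|^2&\le\|w\|^2+2M\delta(1+\|w\|)\|w'\|,\label{res1}\\
1+\|w'\|&\le e^{M\delta}(1+\|w\|).\label{res2}
\end{align}
\end{lemma}
\begin{proof}
It suffices to prove
\begin{equation}\label{res0}
\langle w'-w,w'\rangle\le M\delta(1+\|w\|)\|w'\|,
\end{equation}
which is equivalent to \eqref{res1} and implies \eqref{res2} by the Cauchy--Schwarz inequality.

Let $\vartheta=0$. Since $w+(\be'-\be)Bz\in T_{\be'}z$, monotonicity gives $\langle w+(\be'-\be)Bz-w',hw'\rangle\ge0$. As $B$ is bounded on $C$, \eqref{res0} follows.

Let $\vartheta=1$, let $M_0$ be a calmness constant on $C$, and put $q=\be'/\be$. Add \eqref{T} for $(z',w')$ with $y=z$ to $q$ times \eqref{T} for $(z,w)$ with $y=z'$. Since $f$ is monotone,
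\[
h\langle w'-qw,w'\rangle\le g(z',z)+qg(z,z')\le\min\{(q-1)g(z,z'),\,(1-q)g(z',z)\}\le\delta M_0h\|w'\| .
\]
Thus $\langle w'-w,w'\rangle\le\delta(M_0+\|w\|)\|w'\|$.
\end{proof}

The geometric condition will be expressed through
\[
E_u(\be):=\sup_{y\in K}\{g(y,u)+\be f(y,u)\}\in[0,\infty],\qquad u\in S .
\]
This is a bifunction analogue of the Br\'ezis--Haraux function used in \cite{ACC}. It is nonincreasing in $\be$, because $f(y,u)\le0$. By \eqref{T},
\begin{equation}\label{E1}
\langle w,u-z\rangle\le E_u(\be)\quad\text{whenever } w\in T_\be z,
\end{equation}
and consequently
\begin{equation}\label{E2}
\|(I+hT_\be)^{-1}z-u\|^2\le\|z-u\|^2+2hE_u(\be),\qquad z\in\hi,\ h>0 .
\end{equation}
Recall that $\mathcal F_f(u,p)=\sup_{y\in K}\{\langle p,y\rangle+f(y,u)\}$, and that $\sigma_{S_f}$ and $N_{S_f}$ denote the support function and the normal cone of $S_f$. The subdifferential sum rule assumed in \cite{MGV} provides, for each $u\in S$, a multiplier $p\in N_{S_f}(u)$ with $-p\in A^gu$. Then $g(y,u)\le\langle p,y-u\rangle$ for $y\in K$, so that
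\begin{equation}\label{E3}
E_u(\be)\le\sup_{y\in K}\{\langle p,y-u\rangle+\be f(y,u)\}=\be\Big[\mathcal F_f\Big(u,\frac p\be\Big)-\sigma_{S_f}\Big(\frac p\be\Big)\Big].
\end{equation}

\section{Convergence of the forward-backward-forward method in discrete time}\label{sec3}

We study the algorithm of \cite{MGV}, run without a stopping test.

\begin{algo}[FBF algorithm for the BEP]\label{alg}
Choose $x_1\in K$ and positive sequences $\{\la_n\}$, $\{\be_n\}$. For $n\ge1$ compute
\[
y_n=J^g_{\la_n}(x_n-\la_n\be_nBx_n),\qquad x_{n+1}=y_n+\la_n\be_n(Bx_n-By_n).
\]
\end{algo}

Our geometric assumption is
\begin{equation}\label{geo}
\text{for every $u\in S$ there is $n_u$ such that}\quad\sum_{n\ge n_u}\la_nE_u(\be_n)<\infty .
\end{equation}
In the setting of \cite{MGV} it follows from \eqref{fitz}, applied to $p/2$, and \eqref{E3}. We write
\[
v_n:=\frac{x_n-x_{n+1}}{\la_n},\qquad \delta_n:=\frac{|\be_{n+1}-\be_n|}{\be_n^\vartheta},\qquad \Lambda_{m,n}:=\sum_{k=m}^n\la_k^2 .
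\]

\subsection{Convergence under the geometric assumption}

Parts (i) and (ii) of the next proposition are the usual estimates for Tseng's method (compare \cite{SS,BC,MGV}). Part (iii) compares an FBF step with an exact proximal step. Its error term involves only the residual of the exact step, which Lemma \ref{res} controls.

\begin{proposition}\label{basic}
Let $\la_n\be_nL\le\rho$ with $0<\rho<1$. Then $v_n\in T_{\be_n}y_n$, and the following hold.
\begin{enumerate}
\item[\rm(i)] $\|x_{n+1}-y_n\|\le\rho\|x_n-y_n\|$ and $(1-\rho)\|x_n-y_n\|\le\la_n\|v_n\|\le2\|x_n-y_n\|$.
\item[\rm(ii)] For $u\in S$, \ $\|x_{n+1}-u\|^2+(1-\rho^2)\|x_n-y_n\|^2\le\|x_n-u\|^2+2\la_nE_u(\be_n)$.
\item[\rm(iii)] If $w\in T_{\be_n}z'$ and $z-z'=\la_nw$, then
\[
\|x_{n+1}-z'\|^2+\frac{\rho(1-\rho)}4\la_n^2\|v_n\|^2\le\|x_n-z\|^2+\frac\rho{1-\rho}\la_n^2\|w\|^2 .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
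By the definition of $y_n$ we have $(x_n-y_n)/\la_n-\be_nBx_n\in A^gy_n$. Adding $\be_nBy_n$ gives $v_n\in T_{\be_n}y_n$. Put $d=x_n-y_n$ and $b=x_{n+1}-y_n$. Then $\|b\|\le\rho\|d\|$ and $\la_nv_n=d-b$, which proves (i). Part (ii) follows from \eqref{E1} and the identity
\[
\|x_{n+1}-u\|^2-\|x_n-u\|^2=\|b\|^2-\|d\|^2+2\la_n\langle v_n,u-y_n\rangle .
\]
For (iii), write $x_{n+1}-z'=(y_n-z')+b$ and $x_n-z=(y_n-z')+(d-\la_nw)$. By the monotonicity of $T_{\be_n}$,
\begin{align*}
\|x_{n+1}-z'\|^2-\|x_n-z\|^2&=\|b\|^2-\|d-\la_nw\|^2-2\la_n\langle v_n-w,y_n-z'\rangle\\
&\le\rho^2\|d\|^2-\|d-\la_nw\|^2 .
\end{align*}
Now use $2\la_n\langle d,w\rangle\le(1-\rho)\|d\|^2+\la_n^2\|w\|^2/(1-\rho)$ and $\|d\|\ge\la_n\|v_n\|/2$.
\end{proof}

Summing (ii) and using (i), we obtain the following.

\begin{corollary}\label{fejer}
If $\limsup_n\la_n\be_n<1/L$ and \eqref{geo} holds, then $\lim_n\|x_n-u\|$ exists for every $u\in S$, and the series $\sum\|x_n-y_n\|^2$ and $\sum\la_n^2\|v_n\|^2$ converge.
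\end{corollary}

When $\sum\la_n^2=\infty$, this makes $v_n$ small along a subsequence. The next estimate carries that information to later indices.

\begin{proposition}\label{restart}
Let $\limsup_n\la_n\be_n<1/L$, and suppose that \eqref{geo} holds or that $K$ is bounded. There are $M,C>0$ such that for all sufficiently large $m$ and all $n\ge m$,
\begin{equation}\label{rs}
R_{\be_n}(x_{n+1})\le\big(1+\sqrt{C\Lambda_{m,n}}\big)W_{m,n},\qquad\sum_{k=m}^n\la_k^2\|v_k\|^2\le C\Lambda_{m,n}W_{m,n}^2,
\end{equation}
where $W_{m,n}:=(1+\|v_m\|)\exp\big(M\sum_{k=m}^{n-1}\delta_k\big)-1$.
\end{proposition}
\begin{proof}
Fix $\rho\in(0,1)$ with $\la_k\be_kL\le\rho$ for large $k$. Put $z_m=y_m$ and $w_m=v_m$, and for $k>m$ let
\begin{equation}\label{prox}
z_k=(I+\la_kT_{\be_k})^{-1}z_{k-1},\qquad w_k=\frac{z_{k-1}-z_k}{\la_k}\in T_{\be_k}z_k .
\end{equation}
For large $m$, all the points $z_k$ lie in a bounded subset of $K$ that does not depend on $m$. This is clear if $K$ is bounded. Under \eqref{geo} it follows from \eqref{E2} with a fixed $u\in S$, since $\{y_m\}$ is bounded by Corollary \ref{fejer}. Let $M$ be the constant of Lemma \ref{res} for this set. By \eqref{res2}, $\|w_k\|\le W_{m,n}$ for $m\le k\le n$. Summing Proposition \ref{basic}(iii) over $m<k\le n$, we get
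\[
\|x_{n+1}-z_n\|^2+\frac{\rho(1-\rho)}4\sum_{k=m+1}^n\la_k^2\|v_k\|^2\le\|x_{m+1}-y_m\|^2+\frac\rho{1-\rho}\Lambda_{m,n}W_{m,n}^2 .
\]
Moreover, $\|x_{m+1}-y_m\|\le\la_m\|v_m\|/(1-\rho)$ and $\la_m^2\|v_m\|^2\le\Lambda_{m,n}W_{m,n}^2$. Since $R_{\be_n}(x_{n+1})\le\|x_{n+1}-z_n\|+\|w_n\|$, both inequalities follow.
\end{proof}

\begin{theorem}\label{main}
Let $\{x_n\}$ and $\{y_n\}$ be generated by Algorithm \ref{alg}, and suppose that
\begin{enumerate}
\item[$(a)$] assumption \eqref{geo} holds;
\item[$(b)$] $\limsup_n\la_n\be_n<1/L$;
\item[$(c)$] $\sum_n\la_n^2=\infty$ and $\be_n\to\infty$;
\item[$(d)$] either $|\be_{n+1}-\be_n|=O(\la_n^2\be_n^\vartheta)$, or the closed bounded subsets of $K$ are compact.
\end{enumerate}
Then $\{x_n\}$ and $\{y_n\}$ converge weakly to the same point of $S$. In the second case of $(d)$, which includes $\dim\hi<\infty$, the convergence is strong.
\end{theorem}
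\begin{proof}
By $(b)$, $(c)$ and Corollary \ref{fejer}, we have $\la_n\to0$, $x_n-y_n\to0$ and $\liminf_n\|v_n\|=0$, and $\{y_n\}$ is bounded. Since $R_{\be_n}(y_n)\le\|v_n\|$, Lemma \ref{cluster} shows that a subsequence of $\{y_n\}$ converges weakly to some $\bar x\in S$. In the second case of $(d)$ this subsequence converges strongly. As $\lim_n\|x_n-\bar x\|$ exists, it follows that $x_n\to\bar x$.

In the first case $\delta_n=O(\la_n^2)$. Fix $\ep>0$, and for large $n$ let $m=m(n)$ be the largest index not exceeding $n$ with $\|v_m\|\le\ep$. Then $m(n)\to\infty$. Since $\|v_k\|>\ep$ for $m<k\le n$,
\[
\Lambda_{m,n}\le\la_m^2+\ep^{-2}\sum_{k>m}\la_k^2\|v_k\|^2\to0\qquad(n\to\infty).
\]
Hence $\sum_{k=m}^{n-1}\delta_k\to0$ and $\limsup_nW_{m(n),n}\le\ep$. By \eqref{rs}, $\limsup_nR_{\be_n}(x_{n+1})\le\ep$. Thus $R_{\be_n}(x_{n+1})\to0$, and by Lemma \ref{cluster} every weak cluster point of $\{x_n\}$ lies in $S$. Lemma \ref{opial} concludes the proof.
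\end{proof}

The classical rotation example (see \cite{BL}) shows that the series in $(c)$ has to diverge.

\begin{example}\label{rot}
Let $K=\hi=\C=\R^2$, $B=0$ and $g(x,y)=\langle ix,y-x\rangle$. Then $S=\{0\}$, and \eqref{fitz} and \eqref{geo} hold for all parameters. Since $x_{n+1}=x_n/(1+i\la_n)$, we have $|x_{n+1}|^2=|x_1|^2/\prod_{k\le n}(1+\la_k^2)$. For $x_1\ne0$, the iterates approach the solution if and only if $\sum\la_n^2=\infty$.
\end{example}

\begin{remark}\label{power}
Let $\la_n=\gamma n^{-a}$ and $\be_n=n^b$, with $0<b\le a$ and $0<\gamma<1/L$. Conditions $(b)$--$(d)$ hold for every $g$ if $2a+b\le1$. If $g$ is calm on bounded sets, they hold for all $a\le1/2$, which is the whole range left open by Example \ref{rot}.

Condition $(a)$ can be checked in the usual way (see \cite[Section 1.3]{BCCH}). Suppose that each $u\in S$ has a multiplier $p$ as in \eqref{E3}, and that $\langle By,y-u\rangle\ge\alpha\operatorname{dist}(y,S_f)^q$ on $K$, with $\alpha>0$ and $q\ge1$. Then $E_u(\be)\le\sup_{r\ge0}(\|p\|r-\alpha\be r^q)$. This vanishes for large $\be$ if $q=1$, and is $O(\be^{-1/(q-1)})$ if $q>1$. So for $a=b$, condition $(a)$ holds when $b>1-1/q$. The endpoint $a=b=1/2$ therefore serves all $q\in[1,2)$ at once.
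\end{remark}

\subsection{Convergence without the geometric assumption}

If the penalty varies slightly more slowly, the cluster points can be identified without \eqref{geo}. Corollary \ref{fejer} is then unavailable, and the second inequality in \eqref{rs} takes its place.

\begin{theorem}\label{nogeo}
Let $\{x_n\}$ and $\{y_n\}$ be generated by Algorithm \ref{alg}, and suppose that
\begin{enumerate}
\item[$(a)$] $\{y_n\}$ is bounded, as is the case when $K$ is bounded;
\item[$(b)$] $0<\liminf_n\la_n\be_n\le\limsup_n\la_n\be_n<1/L$;
\item[$(c)$] $\be_n\to\infty$ and $|\be_{n+1}-\be_n|=o(\la_n^2\be_n^\vartheta)$.
\end{enumerate}
Then $x_n-y_n\to0$, and every weak cluster point of $\{x_n\}$ lies in $S$. In particular, if the BEP has a unique solution, both sequences converge weakly to it.
\end{theorem}
\begin{proof}
By Lemma \ref{cluster} it suffices to show that
\begin{equation}\label{goal}
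x_n-y_n\to0\quad\text{and}\quad R_{\be_n}(x_{n+1})\to0 .
\end{equation}
The proof of \eqref{goal} makes no use of $S$, and we may assume that $K$ is bounded. Indeed, intersecting $K$ with the closed ball of radius $1+\sup_n\|y_n\|$ about the origin does not change the iterates. It does not change $T_\be$ in the interior of that ball either, since subdifferentials of convex functions are determined locally. As $\|x_{n+1}-y_n\|\le\|x_n-y_n\|$ for large $n$, \eqref{goal} for the smaller set implies \eqref{goal} for $K$.

So let $\operatorname{diam}K\le D$, with $D>0$. We have $\la_n\to0$ and $\delta_n=o(\la_n^2)$. Since $\log(\be_{n+1}/\be_n)\le\delta_n$ for large $n$, the series $\sum\delta_n$, $\sum\la_n^2$ and $\sum\la_n$ all diverge.

\smallskip
\emph{Step 1: the residual of an exact proximal sequence vanishes.} Take $z_0\in K$ and define $z_n,w_n$ by \eqref{prox} for all $n\ge1$. We claim that $w_n\to0$. Fix $\ep>0$. Split the indices into consecutive blocks $I_j=\{N_j,\dots,N_{j+1}-1\}$, each as short as possible subject to $\sum_{I_j}\la_n\ge2D/\ep$, and let $m_j=|I_j|$. These sums tend to $2D/\ep$, so $\sum_{I_j}\la_n^2\to0$ and $\sum_{I_j}\delta_n\to0$. Hence $\max_{I_j}\be_n/\min_{I_j}\be_n\to1$. By $(b)$, the numbers $m_j\la_n$, $n\in I_j$, then stay between two positive constants independent of $j$, and so does $m_j\sum_{I_j}\la_n^2$. Therefore
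\[
\sum_j\frac1{m_j}=\infty,\qquad\sum_{n\in I_j}\delta_n=o\Big(\frac1{m_j}\Big).
\]
Put $a_j=\|w_{N_j}\|$. By \eqref{res2},
\begin{equation}\label{block}
1+\|w_n\|\le(1+o(1))(1+a_j),\qquad N_j\le n\le N_{j+1}.
\end{equation}
Suppose that $a_j\ge\ep$. The sum $\sum_{I_j}\la_nw_n$ telescopes and has norm at most $D$. The corresponding weighted mean of the $w_n$ thus has norm at most $a_j/2$, and so $\|w_n-w_{N_j}\|\ge a_j/2$ for some $n\in I_j$. By the Cauchy--Schwarz inequality, $\sum_{I_j}\|w_{n+1}-w_n\|^2\ge a_j^2/(4m_j)$. Summing \eqref{res1} over $I_j$, we obtain for large $j$
\[
a_{j+1}^2\le a_j^2-\frac{a_j^2}{4m_j}+o\Big(\frac1{m_j}\Big)(1+a_j)^2\le\Big(1-\frac1{8m_j}\Big)a_j^2 .
\]
It follows that $a_j<\ep$ infinitely often. With \eqref{block} it also follows that $a_{j+1}\le\max\{a_j,\ep+o(1)\}$. Hence $\limsup_ja_j\le\ep$, and \eqref{block} gives $\limsup_n\|w_n\|\le\ep$. The claim is proved.

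\smallskip
\emph{Step 2: local means of $\|v_n\|^2$ vanish.} For some $\rho<1$ and all large $n$ we have $\|x_{n+1}-y_{n+1}\|\le\rho\|x_n-y_n\|+D$, so $\{x_n\}$ is bounded. Summing Proposition \ref{basic}(iii) along the sequence of Step 1, we find $C_0$ such that, for large $m$ and all $n\ge m$,
\begin{equation}\label{long}
\sum_{k=m}^n\la_k^2\|v_k\|^2\le C_0\Big(1+\sum_{k=m}^n\la_k^2\|w_k\|^2\Big).
\end{equation}
Let $\tau_0=0$ and $\tau_n=\Lambda_{1,n}$. Define $r(t)=\|v_k\|^2$ for $\tau_{k-1}<t\le\tau_k$, and
\[
\Phi_n(s)=\int_{\tau_n-s}^{\tau_n}r(t)\,dt .
\]
Fix $\ell>1$ and $\ep>0$. By \eqref{long} and Step 1, $\Phi_n(\ell)\le2C_0$ for large $n$. Given $s\in[1,\ell]$, let $m$ satisfy $\tau_{m-1}<\tau_n-s\le\tau_m$. For large $n$, uniformly in $s$, we have $\Lambda_{m,n}\le2s$. Also $\sum_{k=m}^{n-1}\delta_k\to0$ uniformly in $s$, so that $W_{m,n}^2\le2(\|v_m\|^2+\ep)$ for large $n$. The second inequality in \eqref{rs} now gives
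\[
\Phi_n(s)\le4Cs\big(\Phi_n'(s)+\ep\big)\quad\text{for almost every } s\in[1,\ell].
\]
With $\alpha=1/(4C)$ this implies $(s^{-\alpha}\Phi_n(s))'\ge-\ep$, and hence $\Phi_n(1)\le2C_0\ell^{-\alpha}+\ep\ell$. Letting $n\to\infty$, then $\ep\to0$ and then $\ell\to\infty$, we conclude that $\Phi_n(1)\to0$.

\smallskip
\emph{Step 3: conclusion.} For large $n$ we have $\la_n^2\|v_n\|^2\le\Phi_n(1)$, so $x_n-y_n\to0$ by Proposition \ref{basic}(i). Moreover, there is $m=m(n)\le n$ with $\tau_m>\tau_n-1$ and $\|v_m\|^2\le\Phi_n(1)$. Then $m(n)\to\infty$, $\Lambda_{m,n}\le2$ for large $n$, and $W_{m,n}\to0$. The first inequality in \eqref{rs} completes the proof of \eqref{goal}.
\end{proof}

\section{The forward-backward-forward method in continuous time}\label{sec4}

Let $\la:[0,\infty)\to(0,\infty)$ be continuous and $\be:[0,\infty)\to(0,\infty)$ locally absolutely continuous. The dynamical system of \cite{MGV} is
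\begin{equation}\label{dyn}
\begin{cases}
y(t)=J^g_{\la(t)}\big(x(t)-\la(t)\be(t)Bx(t)\big),\\
\dot x(t)=y(t)-x(t)+\la(t)\be(t)\big(Bx(t)-By(t)\big),\\
x(0)=x_0\in\hi .
\end{cases}
\end{equation}
The resolvent is jointly continuous in its parameter and its argument. Hence the vector field is continuous, and it is Lipschitz in $x$ with a locally bounded constant. By the Cauchy--Lipschitz theorem there is a unique global $C^1$ solution $x$, and $y$ is continuous.

\begin{theorem}\label{cts}
Let $x$ and $y$ be given by \eqref{dyn}, and suppose that
\begin{enumerate}
\item[$(a)$] for every $u\in S$ there is $t_u$ with $\int_{t_u}^\infty\la(t)E_u(\be(t))\,dt<\infty$;
\item[$(b)$] $\limsup_{t\to\infty}\la(t)\be(t)<1/L$;
\item[$(c)$] $\be(t)\to\infty$, and $|\dot\be(t)|\le\kappa\la(t)^2\be(t)^\vartheta$ for some $\kappa>0$ and almost all large $t$.
\end{enumerate}
Then $x(t)$ and $y(t)$ converge weakly to the same point of $S$.
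\end{theorem}
\begin{proof}
We consider only large $t$, for which $\la\be L\le\rho<1$. By $(b)$ and $(c)$, $\la(t)\to0$ and $\int^\infty\la^2=\infty$. The function $v=-\dot x/\la$ is continuous. As in Proposition \ref{basic}, $v(t)\in T_{\be(t)}y(t)$ and
\begin{equation}\label{c1}
\la\langle v,x-y\rangle\ge(1-\rho)\|x-y\|^2,\qquad(1-\rho)\|x-y\|\le\la\|v\|\le2\|x-y\| .
\end{equation}
Together with \eqref{E1} this gives, for $u\in S$,
\[
\frac12\frac d{dt}\|x-u\|^2\le-(1-\rho)\|x-y\|^2+\la E_u(\be).
\]
So $\lim_t\|x(t)-u\|$ exists, $\int^\infty\la^2\|v\|^2<\infty$, and $\liminf_t\|v(t)\|=0$.

Fix $\ep\in(0,1)$, and for large $t$ let $s=s(t)$ be the last time not exceeding $t$ with $\|v(s)\|\le\ep$. As $t\to\infty$, we have $s\to\infty$, $x(s)-y(s)\to0$ and
\[
\Lambda:=\int_s^t\la^2\le\ep^{-2}\int_s^\infty\la^2\|v\|^2\to0 .
\]
We claim that there is $M$, independent of $t$, such that with $W=(1+\ep)e^{2M\kappa\Lambda}-1$,
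\begin{equation}\label{c2}
R_{\be(t)}(x(t))\le W+\Big(\|x(s)-y(s)\|^2+\frac{W^2\Lambda}{2(1-\rho)}\Big)^{1/2}.
\end{equation}
This is clear if $s=t$. Otherwise take a partition $s=t_0<\dots<t_p=t$. Put $h_j=\int_{t_{j-1}}^{t_j}\la$ and $\tilde\be_j=\max_{[t_{j-1},t_j]}\be$. Starting from $\tilde\be_0=\be(s)$, $z_0=y(s)$ and $w_0=v(s)$, define
\[
z_j=(I+h_jT_{\tilde\be_j})^{-1}z_{j-1},\qquad w_j=(z_{j-1}-z_j)/h_j .
\]
Since $E_u$ is nonincreasing, \eqref{E2} gives $\|z_j-u\|^2\le\|y(s)-u\|^2+2\int_s^t\la E_u(\be)$. Thus the $z_j$ lie in a bounded set that depends neither on $t$ nor on the partition. Let $M$ be its constant in Lemma \ref{res}. For fine partitions,
\[
\sum_j|\tilde\be_j-\tilde\be_{j-1}|/\tilde\be_{j-1}^\vartheta\le2\int_s^t|\dot\be|/\be^\vartheta\le2\kappa\Lambda,
\]
and so $\|w_j\|\le W$ by \eqref{res2}. On $[t_{j-1},t_j]$ let $z(\tau)=z_{j-1}-w_j\int_{t_{j-1}}^\tau\la$. There
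\[
\frac12\frac d{d\tau}\|x-z\|^2=-\la\langle v-w_j,x-y\rangle-\la\langle v-w_j,y-z_j\rangle-\la\langle v-w_j,z_j-z\rangle .
\]
By \eqref{c1} and Young's inequality, the first term is at most $\la^2W^2/(4(1-\rho))$. Since $w_j+(\be-\tilde\be_j)Bz_j\in T_\be z_j$, monotonicity bounds the second term by $\la|\be-\tilde\be_j|\,\|Bz_j\|\,\|y-z_j\|$. The third is at most $\la(\|v\|+W)Wh_j$. The last two bounds tend to zero uniformly on $[s,t]$ with the mesh of the partition. Integrating over $[s,t]$, using $w_p+(\be(t)-\tilde\be_p)Bz_p\in T_{\be(t)}z_p$, and letting the mesh tend to zero, we obtain \eqref{c2}.

By \eqref{c2}, $\limsup_tR_{\be(t)}(x(t))\le\ep$. Hence $R_{\be(t)}(x(t))\to0$, and Lemmas \ref{cluster} and \ref{opial} show that $x(t)$ converges weakly to a point of $S$. Finally, $w\in T_\be z$ implies $z=J^g_\la(z-\la\be Bz+\la w)$, whence $\|y-z\|\le2\|x-z\|+\la\|w\|$. So $\|x(t)-y(t)\|\le3R_{\be(t)}(x(t))$ for large $t$, and $y(t)$ has the same weak limit.
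\end{proof}

\section{Application to bilinear saddle point problems}\label{sec5}

Let $U\subset\hi_1$ and $V\subset\hi_2$ be non-empty closed convex subsets of Hilbert spaces, and let $\mathsf M:\hi_2\to\hi_1$ be bounded and linear. On $K=U\times V$ consider
\[
\Gamma(u,v)=\langle u,\mathsf Mv\rangle+\langle a_1,u\rangle+\langle a_2,v\rangle,\qquad B(u,v)=(\mathsf Mv+a_1,\,-\mathsf M^*u-a_2).
\]
Then $S_f$ is the set of saddle points of $\Gamma$. At the upper level take $g(x,y)=\langle Ax,y-x\rangle$, where $A$ is monotone, continuous and bounded on bounded sets. This bifunction is calm on bounded sets, and $-Ax$ is a multiplier at each $x\in S$.

\subsection{Convergence for power penalties}

Theorems \ref{main} and \ref{nogeo} with $\vartheta=1$ read as follows.

\begin{corollary}\label{saddle}
Let $\be_n=n^b$ and $\la_n=\gamma/\be_n$, with $\gamma>0$ and $\gamma\|\mathsf M\|<1$.
\begin{enumerate}
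\item[\rm(i)] If $0<b\le1/2$ and \eqref{geo} holds, then $\{x_n\}$ converges weakly to a point of $S$.
\item[\rm(ii)] If $0<b<1/2$ and $U,V$ are bounded, then every weak cluster point of $\{x_n\}$ lies in $S$.
\end{enumerate}
\end{corollary}

\begin{example}
Let $U=V=[0,1]\times C$, where $C$ is any non-empty closed convex set in a Hilbert space, and let $\Gamma(u,v)=u_1v_1+u_1+v_1$. This is the example of \cite{MGV} with additional components, which are left to the upper level. Here $S_f=\{u_1=0,\ v_1=1\}$. For $x\in S_f$ and $y=(u,v)\in K$,
\[
\langle By,y-x\rangle=2u_1+(1-v_1)\ge\operatorname{dist}(y,S_f).
\]
By Remark \ref{power}, \eqref{geo} holds, and Corollary \ref{saddle}(i) applies to every $A$ for which $S\neq\emptyset$.
\end{example}

\begin{example}
Let $U=V=[-1,1]^2$, $\Gamma(u,v)=u_1v_1$ and $A(u,v)=(1,v_2,0,-u_2)$. Then $S_f=\{u_1=v_1=0\}$, $S=\{0\}$ and $E_0(\be)=1$ for all $\be$. Thus \eqref{geo} and \eqref{fitz} fail whenever $\sum\la_n=\infty$. Nevertheless $x_n\to0$ for $0<b<1/2$, by Corollary \ref{saddle}(ii).
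\end{example}

\subsection{Sharpness of the growth of the penalty}

We now show that condition $(d)$ of Theorem \ref{main} cannot be omitted, and that the order $\sqrt n$ which it allows cannot be exceeded. Both levels of the example are bilinear saddle point problems.

\begin{theorem}\label{sharp}
Let $\gamma>0$ and $\la_n=\gamma/\be_n$, where $\{\be_n\}$ is a positive sequence such that
\begin{enumerate}
\item[$(a)$] the increments $\be_{n+1}-\be_n$ are eventually nonincreasing;
\item[$(b)$] $\be_n/\sqrt n\to\infty$ and $\sum_n\be_n/n^2<\infty$.
\end{enumerate}
Then there are bounded skew-adjoint operators $A$ and $B$ on a separable real Hilbert space $\hi$, with $\gamma\|B\|\le1/2$, that have the following property. For $K=\hi$ and $g(x,y)=\langle Ax,y-x\rangle$, we have $S=\{0\}$ and \eqref{geo} holds, but for some $x_1$ the sequence $\{x_n\}$ is bounded and does not converge weakly to $0$. If $\sum\la_n^2=\infty$, it has no weak limit.
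\end{theorem}

The iterates will follow an eigenvector of $A+\be B$ as $\be$ grows. The eigenvector returns infinitely often to a neighbourhood of a fixed unit vector. In between, its eigenvalue is so small that the algorithm hardly damps it.

\begin{proof}
\emph{Step 1: construction.} Put $\Delta_n=\be_{n+1}-\be_n$. By $(a)$ and $(b)$, we have $0<\Delta_n\le2\be_n/n$ for large $n$, and $\Delta_n\to0$. Hence
\[
\eta_n:=\Delta_n^2/\be_n+|\Delta_n-\Delta_{n+1}|
\]
is summable. Moreover, $\Theta(t):=\sum_n\min\{t^{-2},t^2\be_n^{-4}\}\to0$ as $t\to\infty$. Indeed, for any $\kappa>0$ we have $\be_n^2\ge\kappa n$ for large $n$, so that
\[
\limsup_{t\to\infty}\Theta(t)\le\limsup_{t\to\infty}\int_0^\infty\min\{t^{-2},t^2(\kappa s)^{-2}\}\,ds=2/\kappa .
\]
For $k\ge1$ let $c_k=2^{-k}/10$ and $d_k=c_k^2/4$. Choose $t_1\ge\max\{1,2\gamma\}$ and $t_{k+1}\ge3t_k$ so large that
\begin{equation}\label{choice}
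\Theta(t_k)\le2^{-k},\qquad\sum_{n:\,\be_n\ge t_k}\eta_n\le2^{-k}d_k^3\qquad(k\ge1).
\end{equation}

Let $\hi=\ell^2(\mathbb Z;\C)$, with standard basis $\{e_j\}$ and complex scalar product $(\cdot|\cdot)$, linear in the first variable. We regard it as a real Hilbert space with $\langle\cdot,\cdot\rangle=\operatorname{Re}(\cdot|\cdot)$. Put $c=\sum_{k\ge1}c_ke_k$ and $a=e_0+c$, so that $\|c\|^2=1/300$. Define self-adjoint operators with real matrices by $\sB e_0=\sJ e_0=0$ and
\[
\sB e_k=\frac{e_k}{t_{k+1}},\quad\sB e_{-k}=-\frac{e_{-k}}{t_k},\quad\sJ e_{\pm k}=4e_{\mp k}\quad(k\ge1),\qquad\sA=\sJ+(\cdot|a)a .
\]
Let $A=i\sA$ and $B=i\sB$. In the variables $x=u+iv$, these are the saddle operators of $-\langle u,\sA v\rangle$ and $-\langle u,\sB v\rangle$. The operator $B$ is compact, $\gamma\|B\|\le1/2$, and $S_f=\ker B=\C e_0$. Since $(Ae_0|e_0)=i$, we get $S=\{0\}$. By skew-adjointness $E_0\equiv0$, so \eqref{geo} holds.

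\smallskip
\emph{Step 2: an isolated eigenvalue of $\sH=\sA+\be\sB$.} We have $\sH=\sD+(\cdot|a)a$, where $\sD=\sJ+\be\sB$ vanishes on $e_0$ and acts on the span of $e_j,e_{-j}$, $j\ge1$, by
\[
\begin{pmatrix}p&4\\4&-q\end{pmatrix},\qquad p=\frac\be{t_{j+1}}\le q=\frac\be{t_j}.
\]
The eigenvalues of this block solve $(\nu-p)(\nu+q)=16$. The smaller one is at most $-4$. The larger one, $\nu_j$, satisfies $p<\nu_j\le p+16/q$, and $\nu_j\ge2$ if $q\le6$ or $p\ge2$. Its eigenvector is $(4,\nu_j-p)$, and $\nu_j-p\le4$.

Let $2t_k\le\be\le2t_{k+1}$. Then $\nu_j\ge2$ for $j\ne k$, so the spectrum of $\sD$ in $(-4,2)$ consists of the simple eigenvalue $0$ and possibly the simple eigenvalue $\nu_k$. For $z\in[-1,3/2]\setminus\{0,\nu_k\}$,
\[
F(z):=1+((\sD-z)^{-1}a|a)=1-\frac1z+\frac\omega{\nu_k-z}+G(z),\qquad\omega\ge\frac{c_k^2}2,\quad|G(z)|\le2\|c\|^2<\frac1{100}.
\]
A perturbation of rank one preserves the essential spectrum, so the spectrum of $\sH$ in $[-1,3/2]$ consists of eigenvalues. The eigenvalue equation reads $(\sD-z)\phi=-(\phi|a)a$. It has no nonzero solution for $z\in\{0,\nu_k\}\cap[-1,3/2]$, because the corresponding eigenvectors of $\sD$ are not orthogonal to $a$. Hence these eigenvalues are exactly the zeros of $F$, and they are simple, with eigenvectors $(\sD-z)^{-1}a$.

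The function $F$ is positive on $[-1,0)$ and strictly increasing between its poles. Also $F(0+)=-\infty$, and $F$ is positive just to the left of $\min\{\nu_k,5/4\}$. So its least zero $\mu=\mu(\be)$ satisfies $0<\mu<\min\{\nu_k,5/4\}$, and in particular
\begin{equation}\label{mu}
0<\mu(\be)\le\frac\be{t_{k+1}}+\frac{16t_k}\be .
\end{equation}
Any other zero $z$ satisfies $z>\nu_k$ and $\omega/(z-\nu_k)\le2$, so $z-\mu\ge d_k$. Thus $\mu$ is at distance at least $d_k$ from the rest of the spectrum of $\sH$.

Let $\phi(\be)$ be the unit eigenvector obtained by normalizing $e_0-\mu(\sD-\mu)^{-1}c$. Its coordinates are real, and the one along $e_0$ is positive. Since $\mu$ is the least spectral value of $\sH$ in $[-1,\infty)$, and is positive, simple and isolated, $\mu$ and $\phi$ are smooth on $(2t_1,\infty)$ by analytic perturbation theory \cite[Chapter VII]{Kato}. If $2t_k\le\be\le6t_k$, then also $\nu_k\ge2$, so $\|\mu(\sD-\mu)^{-1}c\|\le\frac53\|c\|\le\frac1{10}$. This vector is orthogonal to $e_0$, and therefore
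\begin{equation}\label{return}
\|\phi(\be)-e_0\|\le1/10\qquad\text{for }2t_k\le\be\le6t_k .
\end{equation}

\smallskip
\emph{Step 3: test vectors.} Let a prime denote the derivative with respect to $\log\be$, so that $\sH'=\sH-\sA$. Let $P=(\cdot|\phi)\phi$, and let $Q$ be the reduced resolvent, determined by $Q(\sH-\mu)=(\sH-\mu)Q=I-P$ and $QP=0$. Differentiating these identities and $\sH\phi=\mu\phi$, we find
\[
\mu'=\mu-(\sA\phi|\phi),\qquad\phi'=Q\sA\phi,\qquad Q'=-P'Q-QP'-Q+Q\big(\sA-(\sA\phi|\phi)I\big)Q .
\]
Put $\psi=Q\phi'$, so that $(\sH-\mu)\psi=\phi'$. Below, $C$ denotes constants depending only on $\gamma$. On $[2t_k,2t_{k+2}]$ we have $\|Q\|\le1/d_{k+1}=4/d_k$, and hence
\begin{equation}\label{der}
\|\phi'\|\le Cd_k^{-1},\qquad\|\phi''\|+\|\psi\|+\|\psi'\|\le Cd_k^{-3}.
\end{equation}
From now on $n$ is large, a subscript $n$ on $\sH,\mu,\phi,\psi$ means evaluation at $\be_n$, and $k=k(n)$ is defined by $2t_k\le\be_n<2t_{k+1}$. Set
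\[
\xi_n=\phi_n+\frac{i\Delta_n}\gamma\psi_n,\qquad r_n=\xi_{n+1}-\xi_n+i\la_n(\sH_n-\mu_n)\xi_n .
\]
Since $i\la_n(\sH_n-\mu_n)\xi_n=-(\Delta_n/\be_n)\phi_n'$, we have
\[
r_n=\Big(\phi_{n+1}-\phi_n-\frac{\Delta_n}{\be_n}\phi_n'\Big)+\frac i\gamma\big(\Delta_{n+1}\psi_{n+1}-\Delta_n\psi_n\big).
\]
Taylor's formula and \eqref{der} give $\|r_n\|\le Cd_k^{-3}\eta_n$. Also $\Delta_n\le\sum_{j\ge n}\eta_j\le2^{-k}d_k^3$. By \eqref{choice} and \eqref{der}, therefore,
\begin{equation}\label{s1}
\sum_n\|r_n\|<\infty,\qquad\xi_n-\phi_n\to0 .
\end{equation}
By \eqref{mu}, the sum of $\la_n^2\mu_n^2$ over the indices with $k(n)=k$ is at most $C(\Theta(t_k)+\Theta(t_{k+1}))$. So $\sum\la_n^2\mu_n^2<\infty$. Furthermore, $\la_n^2\|(\sH_n-\mu_n)\xi_n\|^2\le Cd_k^{-2}\eta_n$, which is summable. Hence
\begin{equation}\label{s2}
\ep_n:=\la_n\|\sH_n\xi_n\|+2\la_n\mu_n\|\xi_n\|\quad\text{satisfies}\quad\sum_n\ep_n^2<\infty .
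\end{equation}

\smallskip
\emph{Step 4: the iterates follow $\phi_n$.} Run the algorithm from $x_N=\phi_N$ at a large index $N$. Proposition \ref{basic}, with $\rho=1/2$ and $u=0$, gives
\[
x_{n+1}=x_n-i\la_n\sH_ny_n,\qquad\|x_n\|\le1\quad(n\ge N),\qquad\sum_{n\ge N}\|x_n-y_n\|^2\le\frac43 .
\]
For $\alpha_n=(x_n|\xi_n)$, the definition of $r_n$ yields
\[
\alpha_{n+1}=(1-i\la_n\mu_n)\alpha_n+i\la_n(x_{n+1}-y_n|\sH_n\xi_n)-i\la_n\mu_n(x_{n+1}-x_n|\xi_n)+(x_{n+1}|r_n).
\]
As $|1-i\la_n\mu_n|\ge1$, Proposition \ref{basic}(i) shows that $|\alpha_{n+1}|\ge|\alpha_n|-\ep_n\|x_n-y_n\|-\|r_n\|$. Consequently
\[
|\alpha_n|\ge|\alpha_N|-\Big(\frac43\sum_{j\ge N}\ep_j^2\Big)^{1/2}-\sum_{j\ge N}\|r_j\|,\qquad n\ge N .
\]
By \eqref{s1} and \eqref{s2} we can fix $N$ such that $|(x_n|\phi_n)|\ge3/4$ for all $n\ge N$. Since $\Delta_n\to0$, every interval $[2t_k,6t_k]$ with $k$ large contains some $\be_n$. For these $n$, \eqref{return} gives $|(x_n|e_0)|>1/2$. Thus $\{x_n\}$ does not converge weakly to $0$.

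It remains to reach $x_N=\phi_N$ from some $x_1$. Each map $x_n\mapsto x_{n+1}$ is linear and differs from the isomorphism $(I+\la_nA)^{-1}$ by a compact operator. It is also injective. Indeed, $x_{n+1}=0$ gives $x_n=\la_n(A+\be_nB)y_n$ and $y_n=-\gamma B(x_n-y_n)$. By skew-adjointness $\langle x_n,y_n\rangle=0=\langle y_n,x_n-y_n\rangle$, so $y_n=0$ and $x_n=0$. By the Fredholm alternative each of these maps is onto, and a suitable $x_1$ exists.

Finally, if $\sum\la_n^2=\infty$, the first paragraph of the proof of Theorem \ref{main} shows that $0$ is a weak cluster point of $\{x_n\}$. So the sequence has no weak limit.
\end{proof}

On the scale of powers and logarithms, the results combine into an exact description.

\begin{corollary}\label{scale}
Let $\be_n=n^b(\log(n+1))^s$ and $\la_n=\gamma/\be_n$, where $b,\gamma>0$ and $s\in\R$. Consider the problems \eqref{bep} for which $\gamma L<1$, $g$ is calm on bounded sets and \eqref{geo} holds. Algorithm \ref{alg} converges weakly to a solution from every starting point
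\begin{enumerate}
\item[\rm(i)] for all such problems in finite dimensions if and only if $b<1/2$, or $b=1/2$ and $s\le1/2$;
\item[\rm(ii)] for all such problems in Hilbert spaces if and only if $b<1/2$, or $b=1/2$ and $s\le0$.
\end{enumerate}
\end{corollary}
\begin{proof}
The condition in (i) is equivalent to $\sum\la_n^2=\infty$, and the condition in (ii) is equivalent to $|\be_{n+1}-\be_n|=O(\la_n^2\be_n)$. Sufficiency follows from Theorem \ref{main}. Necessity follows from Example \ref{rot} and, for $b=1/2$ and $s>0$ in (ii), from Theorem \ref{sharp}.
\end{proof}

\begin{remark}
The problem in Theorem \ref{sharp} satisfies \eqref{geo} but not the stronger condition \eqref{fitz}. Under \eqref{fitz} the exponent $1/2$ is still sharp, by Example \ref{rot}. We do not know whether \eqref{fitz} restores convergence in infinite dimensions in the remaining range $b=1/2$, $0<s\le1/2$.
\end{remark}

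\end{document}
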